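\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\NCut}{\operatorname{NCut}}
\newcommand{\RCut}{\operatorname{RatioCut}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Limit Cuts on Rank-Modulated Degree Graphs\\ by Counting Points in Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-modulated degree (RMD) graphs are nearest neighbor graphs in which a point receives fewer neighbors where the data is sparse. Qian, Saligrama and Zhao justified the construction by computing the almost sure limit of the normalized cut of a hyperplane. We give a short, self-contained proof of this limit. Its only probabilistic step is a binomial tail bound for the number of points in the cubes of a grid. The limits of the ranks, the volumes and the cut then follow from three applications of bounded convergence. The proof needs only $\log n\ll k\ll n$ in every dimension, uses no derivatives of the density, and covers all hyperplanes on one event of probability one. It also shows that the balancing factor in the original statement, which is right for the ratio cut, must be corrected for the normalized cut. We prove both limits.
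\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}

Graph-based clustering builds a graph on a sample and looks for a partition with small ratio cut (RatioCut) or normalized cut (NCut). The large sample limits of these objectives show which partitions a given graph favors. Maier, von Luxburg and Hein \cite{Maier1,Maier2} computed the limit of NCut for a fixed hyperplane on the $k$-nearest neighbor ($k$-NN) graph.

Qian, Saligrama and Zhao \cite{QSZ} introduced the RMD graph, in which a point $x$ has $k(\lambda+\phi(R(x)))$ neighbors. The rank $R(x)$, which goes back to \cite{ZS}, estimates the probability $p(x)$ that a new sample has lower density than $x$. Let the distribution $\mu$ of the data have density $f$ on $\Rd$, and put $\rho=\lambda+\phi(p)$. For a hyperplane $S$ that splits the support into $C^+$ and $C^-$, set
\begin{equation}\label{eq:I}
I(S)=C_d\int_S f^{1-\frac1d}(s)\,\rho^{1+\frac1d}(s)\dd s,
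\qquad C_d=\frac{2\eta_{d-1}}{(d+1)\,\eta_d^{1+1/d}},
\end{equation}
where $\eta_d$ is the volume of the unit ball and $\eta_0=1$. The main result of \cite{QSZ}, its Theorem 2, asserts that $(n/k)^{1/d}\NCut_n(S)$ converges almost surely to
\begin{equation}\label{eq:printed}
I(S)\left(\mu(C^+)^{-1}+\mu(C^-)^{-1}\right).
\end{equation}
The substance of the theorem is the factor $I(S)$, which we obtain exactly as stated. The second factor contains an error.

\head{Example:}
Take $f(x)=\frac12+x$ on $[0,1]$ and degrees $k(\frac12+R)$, and cut at the median. Each side holds about half of the points. But the left side holds the low ranks, so its average degree is about $3k/4$, against $5k/4$ on the right. The two volumes are therefore about $\frac38nk$ and $\frac58nk$, whereas \eqref{eq:printed} treats both as $\frac12nk$. In general, $\mu(C^\pm)$ has to be replaced by $\int_{C^\pm}\rho f$ in the limit of NCut. Expression \eqref{eq:printed} is the limit of the rescaled RatioCut.

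\head{Discussion:}
The argument in \cite{QSZ} adapts that of \cite{Maier1}: it finds the limit of an expectation and then appeals to concentration. The journal treatment \cite{AQS} also proceeds by extending \cite{Maier1}. Like \cite{QS}, it states \eqref{eq:printed} for both objectives. This route has two costs.

\head{(1) Expectations:}
For the rank, one estimates expected nearest neighbor distances with error terms, splits the sample, and applies the inequalities of McDiarmid and Hoeffding. For the cut, one integrates the mass of a spherical cap against the law of a random radius.

\head{(2) Dependence:}
Moving one sample can change many ranks, and hence many degrees. The outline in \cite{QSZ} replaces the random degree by $k\rho(x)$ and does not verify a bounded difference condition for the cut. Even for constant degrees, the method of \cite{Maier2} requires $k\gg\sqrt{n\log n}$ when $d=1$.

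\medskip
Other tools have been developed for related graphs. For a deterministic connection radius, the cut of a fixed set is a U-statistic \cite{APP,GSB}. Graphs of $k$-NN type can be compared with graphs whose radius depends on location \cite{THJ,GT}. The variational limit in \cite{GT} combines this comparison with optimal transport bounds. Closest to our method is the work of M\"uller and Penrose \cite{MP} on graphs with a deterministic radius. They replace transport bounds by point counts in small boxes, and invoke a separate convergence theorem for nonlocal perimeters. None of these papers treats degrees modulated by ranks.

\head{Our Approach:}
We count points in boxes, as in \cite[Lemma 3.2]{MP}, and then argue about one fixed sample sequence, so dependence plays no further role. An exact identity writes the cut as an integral over $S$ of a local edge count. Under magnification the sample looks like a constant multiple of Lebesgue measure, so the limit of the local count is an elementary volume. We compute no expected cut or expected distance, and need no limit theorem for perimeters.

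Magnifying at a point and then integrating is a familiar device, both in the calculus of variations \cite{FM} and in geometric probability \cite{PY}. Reading off nearest neighbor distances from counts in balls is classical in density estimation \cite{DW}. Our contribution is to combine these devices so that one counting estimate gives the whole theorem.

Sec.~\ref{sec:idea} describes the plan and defines the graph. Sec.~\ref{sec:analysis} gives the limits of the ranks and of the cuts. Sec.~\ref{sec:examples} completes the example and examines the hypotheses. The Appendix contains the remaining proofs in full.

\section{Limit Cuts by Counting: Main Idea}\label{sec:idea}

Let $x_1,x_2,\dots$ be i.i.d.\ with law $\mu$, and let $N(A)$ be the number of $x_1,\dots,x_n$ in $A$. We write $|A|$ for Lebesgue measure and $B$ for the closed unit ball. A \emph{Jordan set} is a bounded Borel set whose boundary has measure zero. A positive sequence $m=m_n$ is \emph{admissible} if $m/\log n\to\infty$ and $m/n\to0$. Its \emph{scale} is $h=(m/n)^{1/d}$. The proof has three steps.

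\head{(1) Count:}
Almost surely, for every Jordan set $A\subset\Rd$,
\begin{equation}\label{eq:count}
\sup_{y\in\Rd}\big|N(y+hA)-n\mu(y+hA)\big|=o(m).
\end{equation}
This is Lemma~\ref{lem:count}. Everything after it is deterministic.

\head{(2) Magnify:}
By \eqref{eq:count}, a translate of $hA$ near an interior point $y$ of the support holds about $mf(y)|A|$ samples. This determines the nearest neighbor distances near $y$ (Lemma~\ref{lem:local}). Multiplying two such counts gives counts of pairs.

\head{(3) Integrate:}
A sum over the sample is an integral of sums over a sliding window. A cube sliding through $\Rd$ gives the ranks and the volumes. A column sliding along $S$ gives the cut.

\subsection{Rank Computation}\label{subsec:rank}

Let $D_{(j)}(y)$ be the distance from $y$ to its $j$-th nearest point in $\{x_1,\dots,x_n\}\setminus\{y\}$, with $D_{(0)}=0$. Given a parameter $l=l_n$, let $G_n$ be any of the three statistics proposed in \cite{QSZ}:
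\begin{equation}\label{eq:G}
-N(y+\epsilon B)\ \text{ with }\epsilon=(l/n)^{1/d},
\qquad D_{(l)}(y),
\qquad \frac1l\sum_{j=1}^{l}D_{(\lfloor l/2\rfloor+j)}(y).
\end{equation}
In the first case $l$ need not be an integer. The rank and its population version are
\[
R_n(y)=\frac1n\sum_{i=1}^n\ind_{\{G_n(y)\le G_n(x_i)\}},
\qquad p(y)=\mu\{x:f(x)\le f(y)\}.
\]

\subsection{Rank-Modulated Degree Graph}\label{subsec:graph}

Let $\lambda$ be a constant and $\phi:[0,1]\to\mathbb R$ a monotone function with $\lambda+\phi\ge0$. For $k=k_n$ and $y\in\Rd$, put
\[
\deg_n(y)=\big\lceil k\big(\lambda+\phi(R_n(y))\big)\big\rceil .
\]
The choice of rounding is immaterial. As in the analysis of \cite{QSZ}, each $x_i$ sends an unweighted edge to each of its $\deg_n(x_i)$ nearest neighbors. The same sample is used for the ranks and for the edges.

A hyperplane $S$ splits the support $C$ of $\mu$ into $C^+$ and $C^-$. We assign $S\cap C$ to $C^+$. Let $\cut_n(S)$ count the edges from either part to the other, and let $\vol_n(C^\pm)=\sum_{i\le n:\,x_i\in C^\pm}\deg_n(x_i)$. Then
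\[
\NCut_n(S)=\frac{\cut_n(S)}{\vol_n(C^+)}+\frac{\cut_n(S)}{\vol_n(C^-)},
\qquad
\RCut_n(S)=\frac{\cut_n(S)}{N(C^+)}+\frac{\cut_n(S)}{N(C^-)}.
\]

\section{Analysis}\label{sec:analysis}

Write $C^\circ$ for the interior of $C$. The integrand in \eqref{eq:I} is taken to be zero outside $C$. When $d=1$, $S$ is a point and $\mathrm ds$ is the unit mass on it.

\head{Regularity conditions:}
\begin{itemize}
\item[(A1)] $C$ is compact, $0<f_{\min}\le f\le f_{\max}<\infty$ on $C$, $f=0$ off $C$, and $f$ is continuous on $C^\circ$.
\item[(A2)] $|\partial C|=0$, and there are $\gamma,t_0>0$ such that $|(y+tB)\cap C|\ge\gamma\eta_dt^d$ for $y\in C$ and $0<t\le t_0$.
\item[(A3)] $\mu\{f=t\}=0$ for every $t$.
\item[(A4)] $\mu(C^\pm)>0$, and $\mathrm ds$-almost every point of $S\cap C$ is \emph{regular}. Here $y$ is called regular if $y\in C^\circ$ and $\phi$ is continuous at $p(y)$.
\end{itemize}
Condition (A3) is a weak form of the standing assumption in \cite{QSZ} that $f$ has no flat regions. Suppose $\phi$ is continuous, as it is in every scheme used in \cite{QSZ}. Then the second part of (A4) says only that $S\cap\partial C$ is null in $S$, and (A1), (A2), (A4) follow from the assumptions that \cite{QSZ} takes from \cite{Maier1}. If $\phi$ has jumps, a restriction such as (A4) is unavoidable (Sec.~\ref{sec:examples}).

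We say that $g_n\to g$ \emph{continuously at} $y$ if $g_n(y_n)\to g(y)$ for every sequence $y_n\to y$. Equivalently, $\sup_{z\in y+\delta_nB}|g_n(z)-g(y)|\to0$ whenever $\delta_n\to0$. The ranks converge in this sense, as we prove in the Appendix.

\begin{thm}\label{thm:rank}
Assume (A1)--(A3) and let $l$ be admissible. Almost surely, $R_n\to p$ continuously at every point of $C^\circ$.
\end{thm}

We now turn to the main theorem. Admissibility of $k$ is the hypothesis of \cite{QSZ} for $d\ge2$. For $d=1$ it is weaker than the hypothesis made there, which includes $k/\sqrt n\to\infty$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3) and let $k$ and $l$ be admissible. Put $\rho=\lambda+\phi(p)$ and $\nu(A)=\int_A\rho f$. Almost surely, simultaneously for all $S,\lambda,\phi$ satisfying (A4),
\begin{align}
\sqrt[d]{\frac nk}\,\NCut_n(S)&\longrightarrow I(S)\left(\nu(C^+)^{-1}+\nu(C^-)^{-1}\right)
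\quad\text{if }\nu(C^\pm)>0,\label{eq:ncut}\\
\frac1k\sqrt[d]{\frac nk}\,\RCut_n(S)&\longrightarrow I(S)\left(\mu(C^+)^{-1}+\mu(C^-)^{-1}\right).\label{eq:rcut}
\end{align}
\end{thm}

\begin{proof}
Fix a sample sequence of distinct points of $C$ for which \eqref{eq:count} holds with $m=k$ and the conclusion of Theorem~\ref{thm:rank} holds. Almost every sequence qualifies, and the choice does not involve $S$, $\lambda$ or $\phi$. The functions $\deg_n/k$ are uniformly bounded, and
\begin{equation}\label{eq:deg}
\deg_n/k\to\rho\quad\text{continuously at every regular point.}
\end{equation}
By (A3), $f(x_1)$ has a continuous distribution function, so $p(x_1)$ is uniform on $[0,1]$. Since $\phi$ has at most countably many jumps and $|\partial C|=0$, $\mu$-almost every point is regular. Lemma~\ref{lem:local}(c), applied to $\ind_{C^\pm}\deg_n/k$ and to $\ind_{C^\pm}$, now gives
\[
\frac{\vol_n(C^\pm)}{nk}\to\nu(C^\pm),\qquad \frac{N(C^\pm)}{n}\to\mu(C^\pm).
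\]
Together with the limit of the cut in Lemma~\ref{lem:cut}, these yield \eqref{eq:ncut} and \eqref{eq:rcut}.
\end{proof}

\begin{lem}\label{lem:cut}
For a sample sequence fixed as above and $h=(k/n)^{1/d}$,
\[
\frac{\cut_n(S)}{nkh}\longrightarrow I(S).
\]
\end{lem}

\section{Examples}\label{sec:examples}

Throughout this section $f(x)=\frac12+x$ on $[0,1]$, so that $p(x)=(x+x^2)/2$. This density satisfies all the assumptions of \cite{QSZ}. Since $C_1=\frac14$, we have $I(\{s\})=\rho(s)^2/4$.

\head{Example Continued:}
Let $\rho=\frac12+p$ and let $s$ be the median. Then $\rho(s)=1$, $\nu(C^-)=\int_0^{1/2}(\frac12+t)\dd t=\frac38$ and $\nu(C^+)=\frac58$. By \eqref{eq:ncut},
\[
\frac nk\NCut_n(\{s\})\to\frac14\left(\frac83+\frac85\right)=\frac{16}{15},
\]
whereas \eqref{eq:printed} equals $1$. So the correction of the balancing factor is necessary.

\head{Jumps of $\phi$:}
Suppose $p(s)$ is irrational and $\phi$ jumps at $p(s)$. Ranks are rational, so moving the single value $\phi(p(s))$ within the jump changes none of the graphs. It does change $I(\{s\})$. The continuity requirement in (A4) therefore cannot be dropped.

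\head{Boundary Points:}
At the scale $h$ of $l$, \eqref{eq:count} gives $N(1+htB)/l\to\frac32t$, the same limit as at the interior point $\frac14$. The proof of Theorem~\ref{thm:rank} then gives $R_n(1)\to p(\frac14)$, although $p(1)=1$. This is why that theorem is stated for interior points.

\begin{thebibliography}{99}
\small
\bibitem{AQS} C. Aksoylar, J. Qian and V. Saligrama, ``Clustering and community detection with imbalanced clusters,'' arXiv:1608.07605, 2016.
\bibitem{APP} E. Arias-Castro, B. Pelletier and P. Pudlo, ``The normalized graph cut and Cheeger constant: from discrete to continuous,'' arXiv:1004.5485, 2010.
\bibitem{DW} L. Devroye and T. J. Wagner, ``The strong uniform consistency of nearest neighbor density estimates,'' \emph{Ann. Statist.}, vol. 5, 1977.
\bibitem{FM} I. Fonseca and S. M\"uller, ``Quasi-convex integrands and lower semicontinuity in $L^1$,'' \emph{SIAM J. Math. Anal.}, vol. 23, 1992.
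\bibitem{GT} N. Garc\'ia Trillos, ``Variational limits of $k$-NN graph-based functionals on data clouds,'' arXiv:1607.00696, 2016.
\bibitem{GSB} N. Garc\'ia Trillos, D. Slep\v{c}ev and J. von Brecht, ``Estimating perimeter using graph cuts,'' arXiv:1602.04102, 2016.
\bibitem{Maier1} M. Maier, U. von Luxburg and M. Hein, ``Influence of graph construction on graph-based clustering measures,'' in \emph{Advances in Neural Information Processing Systems 21}, 2008, pp. 1025--1032.
\bibitem{Maier2} M. Maier, U. von Luxburg and M. Hein, ``How the result of graph clustering methods depends on the construction of the graph,'' arXiv:1102.2075, 2011.
\bibitem{MP} T. M\"uller and M. D. Penrose, ``Optimal Cheeger cuts and bisections of random geometric graphs,'' arXiv:1805.08669, 2018.
\bibitem{PY} M. D. Penrose and J. E. Yukich, ``Weak laws of large numbers in geometric probability,'' \emph{Ann. Appl. Probab.}, vol. 13, 2003.
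\bibitem{QS} J. Qian and V. Saligrama, ``Spectral clustering with unbalanced data,'' arXiv:1302.5134, 2013.
\bibitem{QSZ} J. Qian, V. Saligrama and M. Zhao, ``Graph construction for learning with unbalanced data,'' arXiv:1112.2319, 2011.
\bibitem{THJ} D. Ting, L. Huang and M. Jordan, ``An analysis of the convergence of graph Laplacians,'' arXiv:1101.5435, 2011.
\bibitem{ZS} M. Zhao and V. Saligrama, ``Anomaly detection with score functions based on nearest neighbor graphs,'' arXiv:0910.5461, 2009.
\end{thebibliography}

\section*{APPENDIX: SUPPLEMENTARY MATERIAL}

The first two proofs use Lemmas~\ref{lem:local} and \ref{lem:count}. These are proved last and depend on none of the preceding results.

\head{Proof of Theorem~\ref{thm:rank}:}

\begin{proof}
By Lemma~\ref{lem:count}, we may apply Lemma~\ref{lem:local} with $m=l$. Divide $G_n$ by $l$ in the first case of \eqref{eq:G}, and by the scale $h$ in the other two. This changes no rank. By Lemma~\ref{lem:local}(a) and (b), we now have $G_n\to\psi(f)$ continuously on $C^\circ$, where $\psi(t)$ is respectively
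\[
-\eta_dt,\qquad(\eta_dt)^{-1/d},\qquad(\eta_dt)^{-1/d}\int_0^1\left(\tfrac12+a\right)^{1/d}\dd a .
\]
In the third case we have used bounded convergence in
$G_n(y_n)=\int_0^1h^{-1}D_{(\lfloor l/2\rfloor+\lceil al\rceil)}(y_n)\dd a$.
The integrand is at most $h^{-1}D_{(2l)}(y_n)$, which converges.

Let $y_n\to y\in C^\circ$. Since $\psi$ is strictly decreasing, the functions $g_n(x)=\ind_{\{G_n(y_n)\le G_n(x)\}}$ converge to $\ind_{\{f(x)\le f(y)\}}$ continuously at every $x\in C^\circ$ with $f(x)\ne f(y)$. By (A2) and (A3), this covers $\mu$-almost every $x$. Lemma~\ref{lem:local}(c) gives $R_n(y_n)=\frac1n\sum_{i\le n}g_n(x_i)\to p(y)$.
\end{proof}

\head{Proof of Lemma~\ref{lem:cut}:}

\begin{proof}
Rigid motions preserve \eqref{eq:count}, so we may take $S=\{u\in\Rd:u_d=0\}$ and $C^-=C\cap\{u_d<0\}$. Let $W$ be the column $[0,1]^{d-1}\times\mathbb R$. For $s\in S$, put
\[
T_n(s)=k^{-2}\,\#\{\text{cut edges that start in }s+hW\}.
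\]
Each cut edge is counted for a set of $s$ of measure $h^{d-1}$. Since $h^d=k/n$,
\begin{equation}\label{eq:identity}
\frac{\cut_n(S)}{nkh}=\int_ST_n(s)\dd s .
\end{equation}
We compare $T_n(s)$ with counts of pairs. Define a measure on $\Rd\times\Rd$ and a family of sets by
\begin{align*}
\pi_{n,s}(E)&=k^{-2}\,\#\{(i,j):\ i,j\le n,\ (x_i-s,x_j-s)\in hE\},\\
P_t&=\{(u,v):\ u\in W,\ \|u-v\|\le t,\ \text{exactly one of $u_d,v_d$ is negative}\}.
\end{align*}
Each $P_t$ is a union of two bounded convex sets, so it is a Jordan set. It is empty for $t\le0$. For a fixed $z=v-u$ with $\|z\|\le t$, the permitted $u$ fill a box of volume $|z_d|$. Hence, for $t\ge0$,
\begin{equation}\label{eq:P}
|P_t|=\int_{tB}|z_d|\dd z
=2\eta_{d-1}\int_0^ta\,(t^2-a^2)^{\frac{d-1}2}\dd a
=\frac{2\eta_{d-1}}{d+1}\,t^{d+1}.
\end{equation}
Finally, let $r_n(y)=D_{(\deg_n(y))}(y)/h$. The sample $x_i$ sends an edge to every other sample at distance less than $hr_n(x_i)$, and to none at distance greater than $hr_n(x_i)$.

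\medskip\noindent\emph{Step 1: $T_n$ is bounded.}
Choose $L>0$ with $f_{\min}\gamma\eta_dL^d>\sup(\lambda+\phi)$. By (A2) and \eqref{eq:count}, for large $n$ every ball $y+hLB$ with $y\in C$ holds more than $\deg_n(y)$ samples. Thus $r_n\le L$ on $C$. If $K$ is a ball with $P_L\subset K\times K$, then
\[
T_n(s)\le\pi_{n,s}(P_L)\le\big(N(s+hK)/k\big)^2 .
\]
So $T_n$ vanishes outside an $O(h)$-neighborhood of $C$, and by Lemma~\ref{lem:local}(a) it is uniformly bounded for large $n$.

\medskip\noindent\emph{Step 2: $T_n$ converges.}
Let $s\in S$ be regular. For boxes $A,A'\subset\Rd$, Lemma~\ref{lem:local}(a) gives
\[
\pi_{n,s}(A\times A')=\frac{N(s+hA)}k\cdot\frac{N(s+hA')}k\to f(s)^2\,|A\times A'| .
\]
A Jordan set lies between two finite disjoint unions of boxes whose volumes are arbitrarily close. Therefore $\pi_{n,s}(P_t)\to f(s)^2|P_t|$ for every $t$.

By \eqref{eq:deg} and Lemma~\ref{lem:local}(b), $r_n$ tends uniformly on $s+hK$ to
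\[
r=\left(\frac{\rho(s)}{\eta_df(s)}\right)^{1/d}.
\]
Also $r=\lim r_n(s)\le L$. Let $t<r<t'$. For large $n$, every pair counted by $\pi_{n,s}(P_t)$ or by $T_n(s)$ starts in $s+hK$, where $t<r_n<t'$. Hence
\[
\pi_{n,s}(P_t)\le T_n(s)\le\pi_{n,s}(P_{t'}).
\]
Let $n\to\infty$ and then $t,t'\to r$. By \eqref{eq:P},
\[
T_n(s)\to f(s)^2\,\frac{2\eta_{d-1}}{d+1}\,r^{d+1}=C_d\,f^{1-\frac1d}(s)\,\rho^{1+\frac1d}(s).
\]
By (A4) this holds for almost every $s\in S\cap C$. By Step 1, $T_n(s)\to0$ for $s\notin C$. Bounded convergence in \eqref{eq:identity} proves the lemma.
\end{proof}

\begin{lem}\label{lem:local}
Assume (A1) and $|\partial C|=0$. Let $m$ be admissible with scale $h$, and let $x_1,x_2,\dots$ be distinct points of $C$ that satisfy \eqref{eq:count} for every Jordan set.
\begin{itemize}
\item[(a)] For a Jordan set $A$, the functions $y\mapsto N(y+hA)/m$ are uniformly bounded and converge to $f(y)|A|$ continuously on $C^\circ$.
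\item[(b)] If $y_n\to y\in C^\circ$ and $j_n/m\to a\in[0,\infty)$, then $D_{(j_n)}(y_n)/h\to\big(a/(\eta_df(y))\big)^{1/d}$.
\item[(c)] If uniformly bounded functions $g_n$ converge to a measurable $g$ continuously at $\mu$-almost every point, then $\frac1n\sum_{i\le n}g_n(x_i)\to\int gf$.
\end{itemize}
\end{lem}

Part (c) is a form of the extended continuous mapping theorem. The lemma is deterministic, so $y_n$, $j_n$ and $g_n$ may depend on the sample in any way.

\begin{proof}
(a) By \eqref{eq:count}, $N(y+hA)/m=\int_Af(y+hu)\dd u+o(1)$ uniformly in $y$. Now use (A1).

(b) By (a), for each $t>0$ the ball $y_n+htB$ holds $(\eta_df(y)t^d+o(1))m$ samples other than $y_n$. For large $n$ this is more than $j_n$ if $\eta_df(y)t^d>a$, and less than $j_n$ if $\eta_df(y)t^d<a$.

(c) Let $U=[0,1]^d$. Each $x_i$ lies in $y+hU$ for a set of $y$ of measure $h^d=m/n$, so
\[
\frac1n\sum_{i\le n}g_n(x_i)=\int_{\Rd}\Big(\frac1m\sum_{i\le n:\ x_i\in y+hU}g_n(x_i)\Big)\dd y .
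\]
The integrand vanishes outside an $O(h)$-neighborhood of $C$. By (a), it is uniformly bounded and tends to $f(y)g(y)$ for almost every $y\in C^\circ$. Since $|\partial C|=0$, bounded convergence gives the claim.
\end{proof}

\begin{lem}\label{lem:count}
Assume (A1), and let $m$ be admissible with scale $h$. Almost surely, \eqref{eq:count} holds for every Jordan set $A$.
\end{lem}

\begin{proof}
We use Bernstein's inequality: a binomial variable $Z$ with mean at most $b$ satisfies
\[
\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\left(-\frac{t^2}{2b+2t/3}\right),\qquad t>0.
\]
Fix an integer $q\ge1$ and partition $\Rd$ into a grid of half-open cubes $Q$ of side $h/q$. Only $O(h^{-d})=O(n)$ of them meet $C$, and almost surely the others are empty. Each $N(Q)$ is binomial with mean at most $f_{\max}m$. So for every $\delta>0$ there is $c>0$ with
\[
\mathbb P\Big(\max_Q|N(Q)-n\mu(Q)|\ge\delta m\Big)=O(ne^{-cm}).
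\]
This is summable because $m/\log n\to\infty$. By the Borel--Cantelli lemma, almost surely
\[
\max_Q|N(Q)-n\mu(Q)|=o(m)\qquad\text{for every }q.
\]

Work on this event. Let $U^-$ be the union of the cubes contained in $y+hA$, and $U^+$ the union of those that meet it. Each union has at most a constant number of cubes, depending only on $q$ and $A$. Every cube of $U^+\setminus U^-$ meets $y+h\,\partial A$. Hence, uniformly in $y$,
\begin{align*}
|N(y+hA)-n\mu(y+hA)|
&\le\max_\pm|N(U^\pm)-n\mu(U^\pm)|+n\mu(U^+\setminus U^-)\\
&\le o(m)+mf_{\max}\big|\partial A+(\sqrt d/q)B\big| .
\end{align*}
Since $\partial A$ is compact, the last volume decreases to $|\partial A|=0$ as $q\to\infty$. This proves \eqref{eq:count}.
\end{proof}

\end{document}
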